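# DIMENSION-FREE NON-ORTHOGONAL JOINT DIAGONALISATION OF FOUR MATRICES WITH RANDOM DIAGONALS AND ARBITRARY FIXED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the recovery of a non-orthogonal joint diagonaliser from four perturbed real symmetric $m\times m$ matrices. The diagonal profiles of the $m$ sources are assumed to be independent and bounded, with bounded densities, and either the unperturbed reference matrix is positive definite or the mixing matrix is well conditioned. The errors are arbitrary matrices of relative spectral norm at most $\varepsilon$, fixed independently of the profiles. We prove that a polynomial-time algorithm finds the diagonaliser with expected mean squared column error $O(\varepsilon^2)$, up to a prescribed tolerance, with a constant that does not depend on $m$. The errors may thus be much larger than the gaps between neighbouring profiles, and they need not be random. The algorithm selects nearly real null vectors of a quaternion pencil. The rate $\varepsilon^2$ is optimal, and no such bound holds for three matrices or for errors chosen after the profiles.

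***Index Terms***— Non-orthogonal joint diagonalisation (NoJD), blind source separation, perturbation theory, smoothed analysis, quaternion pencil.

## 1. INTRODUCTION

Many methods of blind source separation estimate a mixing matrix $A\in\mathbb R^{m\times m}$ from $n$ symmetric matrices

$$C_i=A\Lambda_iA^\top+E_i,\qquad i=0,\dots,n-1, \tag{1}$$

where the $\Lambda_i$ are diagonal. This is the problem of non-orthogonal joint diagonalisation (NoJD). It is called exact if the errors $E_i$ vanish, and approximate otherwise. The $j$-th diagonal entries of $\Lambda_1,\dots,\Lambda_{n-1}$, divided by that of $\Lambda_0$, form the *profile* $t_j\in\mathbb R^{n-1}$ of source $j$. Two matrices generically suffice for Exact NoJD. The reason for using more is the expectation that they make the solution robust.

Shen and Hüper [12] computed the Hessians of the off-norm function and of Pham's log-likelihood function [11] at an exact diagonaliser, and deduced local quadratic convergence of block Jacobi-type methods. Both Hessians split into $2\times2$ blocks, one for each pair of sources. For bounded data, the determinant of a block is comparable to $|t_j-t_k|^2$, up to column scaling. Their study of Approximate NoJD is experimental, and uses (1) with independent uniform diagonal entries. In that model the profiles crowd together as $m$ grows, so the Hessians become ill conditioned. The *mean* of $|t_j-t_k|^{-2}$, however, is finite as soon as $n\ge4$. We ask whether this is enough to withstand errors of fixed size in every dimension.

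General perturbation results do not answer the question. The sensitivity analysis in [1] is of first order, and the robust recovery bounds in [6] carry factors that depend on $m$. The smoothed analysis of tensor decomposition in [3] allows errors of inverse polynomial size. Errors of constant spectral norm are allowed in [9] for orthogonal tensors, which have at least $m$ slices. The closest work is by Bi et al. [4]. For sample covariances of independent Gaussian sources with separated profiles, they show that the required sample size is of order $m^2$, $m\log m$ or $m$, according as the profiles fill one, two or more dimensions. The special role of four matrices is therefore due to them. In their setting the errors are Gaussian sampling fluctuations. Sensor noise, correlation between sources and model mismatch instead produce errors that have a fixed structure and do not average out.

We show that *no randomness or structure of the errors is needed* when the profiles are random. Scale $A$ so that $\Lambda_0$ has diagonal entries $\pm1$, and let $\varepsilon=\max_i\|A^{-1}E_iA^{-\top}\|$. Suppose that $n=4$, that the profiles are independent and bounded with bounded densities, and that $A$ and the errors are fixed independently of them. Suppose also that $\Lambda_0=I_m$ or that $A$ is well conditioned. For any tolerance $\theta\in(0,1]$, we compute in time polynomial in $m$ and $1/\theta$ a matrix $X$ with

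$$\mathbb E\,\min_\pi\frac1m\sum_{a=1}^m\sin^2\angle\big(A^\top x_{\pi(a)},e_a\big)\le K_0(\varepsilon^2+\theta),$$

where $\pi$ ranges over permutations and $K_0$ does not depend on $m$ (Theorem 1). The theorem also covers multiplicative errors, such as those of sample covariances. To our knowledge, it is the first bound of this kind for a bounded number of matrices and deterministic errors.

Three ingredients come from other areas. Our pencil is a quaternion form of Loring's spectral localiser [8]. Its inverse is estimated by a variant of the decoupling argument of Aizenman and Molchanov [2]. Their scalar disorder permits only moments of order below one, which leads to summability conditions on the entries of the perturbation. Our main observation is that three-dimensional disorder permits the second moment, and then the spectral norm alone suffices. A related integrability condition governs extreme eigenvectors of deformed Wigner matrices [7]. Finally, we control spurious null vectors by a weak-type inequality of Caspers, Sukochev and Zanin [5].

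Section 2 fixes the model and the notation. Section 3 analyses the pencil and derives the algorithm. Section 4 shows that neither the rate nor the number of matrices can be improved, and that the errors cannot be allowed to depend freely on the profiles.

## 2. MATHEMATICAL PRELIMINARIES

To treat additive and multiplicative errors together, we write, for $i=0,\dots,3$,

$$C_i=AY_iA^\top,\qquad Y_i=\Lambda_i+B_iN_iB_i^\top,\qquad B_i=[\,I_m\ \ \gamma(\Lambda_i)\,]. \tag{2}$$

Here $A$ is invertible, $\Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{im})$ with $\lambda_{0j}=\pm1$, and $N_i\in\mathbb R^{2m\times2m}$ is symmetric. The function $\gamma:\mathbb R\to\mathbb R$ acts on diagonal entries. The profiles are $t_j=(\lambda_{1j},\lambda_{2j},\lambda_{3j})/\lambda_{0j}$. We fix $\kappa\ge2$ and make three assumptions.

**(A1)** The profiles are independent, $|t_j|\le\kappa$, and each $t_j$ has a density on $\mathbb R^3$ bounded by $\kappa$.

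**(A2)** The matrices $A,\Lambda_0,N_0,\dots,N_3$ are deterministic. The function $\gamma$ is bounded by $\kappa$ and is $\kappa$-Lipschitz.

**(A3)** Either $\Lambda_0=I_m$, which we call the *definite case*, or $\|A\|,\|A^{-1}\|\le\kappa$.

The profiles need not have a common distribution, so (A1) allows arbitrary bounded profiles after a small independent random perturbation. Random matrices $A,\Lambda_0,N_i$ that are independent of the profiles are handled by conditioning.

Model (1) is the case $N_i=\operatorname{diag}(A^{-1}E_iA^{-\top},0)$. In particular, any four matrices of the test model of [12] satisfy the assumptions, after conditioning on $\Lambda_0$ and absorbing $\Lambda_0^{1/2}$ into $A$.

The size of the errors is measured by

$$\varepsilon=\max_i\|N_i\|,\qquad \nu_a^2=\sum_{i=0}^3\big(|N_ie_a|^2+|N_ie_{m+a}|^2\big),\qquad \nu^2=\frac1m\sum_{a=1}^m\nu_a^2 .$$

Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. Thus $\nu^2=m^{-1}\sum_i\|N_i\|_{\rm F}^2\le8\varepsilon^2$. The notation $x\lesssim y$ means that $x$ is at most $y$ times a constant depending only on $\kappa$.

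We identify $\mathbb R^3$ with the imaginary part of the quaternions $\mathbb H$, whose units are $\mathbf i_1,\mathbf i_2,\mathbf i_3$. Matrices act on $\mathbb H^m$ from the left, and lines are sets $v\mathbb H$. The singular value decomposition holds as over $\mathbb C$, see [14]. The sine of the angle between two lines,

$$d(v,w)=\Big(1-\frac{|v^*w|^2}{|v|^2|w|^2}\Big)^{1/2}=\min_{q\in\mathbb H}\frac{|v-wq|}{|v|},$$

is a metric, since it is the norm of the difference of their orthogonal projections. The second expression gives

$$d(Tv,Tw)\le\|T\|\,\|T^{-1}\|\,d(v,w) \tag{3}$$

for invertible $T$. The loss of a real matrix $X=[x_1,\dots,x_m]$ with non-zero columns is

$$\mathcal L(X)=\min_\pi\frac1m\sum_{a=1}^m d(A^\top x_{\pi(a)},e_a)^2\in[0,1].$$

It vanishes exactly when $X$ equals $A^{-\top}$ up to column permutation and scaling.

Our basic object is the pencil

$$M(z)=\sum_{i=1}^3\mathbf i_iC_i-zC_0=AL(z)A^\top,\qquad L(z)=\sum_{i=1}^3\mathbf i_iY_i-zY_0,\qquad z\in\mathbb R^3. \tag{4}$$

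Both matrices are symmetric with imaginary entries, hence skew-Hermitian. With $D=\operatorname{diag}(t_1,\dots,t_m)$,

$$L(z)=\Lambda_0(D-z)+V(z),\qquad \|V(z)\|\lesssim\varepsilon\quad\text{for }|z|\le3\kappa. \tag{5}$$

For Exact NoJD, therefore, $M(t_a)$ annihilates the $a$-th column of $A^{-\top}$.

We shall use the following published result. It is the weak-type estimate for double operator integrals of [5], applied to diagonal matrices and to a coordinate function.

**Weak-type inequality [5].** *Let $z_1,\dots,z_p\in\mathbb R^3$ be distinct. Put $q^{kl}=(z_k-z_l)/|z_k-z_l|$ for $k\ne l$, and $q^{kk}=0$. For every $p\times p$ matrix $W$, all $\alpha,\beta\in\{1,2,3\}$ and all $x>0$, the matrix $(q^{kl}_\alpha q^{kl}_\beta W_{kl})_{k,l}$ has at most $c_0\|W\|_1/x$ singular values greater than or equal to $x$. Here $\|\cdot\|_1$ is the trace norm and $c_0$ is an absolute constant.*

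## 3. DERIVATION OF A QUATERNION METHOD FOR APPROXIMATE NOJD

The derivations in this section assume (A1), (A2) and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is sufficiently small in terms of $\kappa$. In particular, $\|Y_0-\Lambda_0\|\le\frac12$. Section 3.1 shows that each source is likely to produce a null vector of the pencil, and that nearly real null vectors cannot be much more numerous than the sources. Section 3.2 turns these facts into an algorithm.

### 3.1. Analysis of the Pencil

#### 3.1.1. The Inverse

Fix $z$ with $|z|\le3\kappa$, and write $L=L(z)$. Let $f\in\mathbb H^m$ be a random vector whose entry $f_b$ depends only on $t_b$ and satisfies $|f_b|\le g_b$, with $g_b$ deterministic. For $\eta>0$ put

$$\psi=(L+\eta)^{-1}f.$$

Since $L$ is skew-Hermitian, $|\psi|\le|g|/\eta$. We seek a bound on $\mathbb E|\psi|^2$ that is independent of $\eta$.

Fix an index $a$ and freeze all profiles except $t_a$. Write $L(t),f(t),\psi(t)$ for the values at $t_a=t$, where $|t|\le\kappa$, and write $\mathbb E_a$ for expectation over $t_a$. Let $B_i^\circ$ be $B_i$ with its $(a,m+a)$ entry replaced by zero. For $\phi\in\mathbb H^m$, define

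$$y_{ia}(\phi)=e_{m+a}^\top N_iB_i^{\circ\top}\phi,\qquad y_a(\phi)=\sum_{i=1}^3|y_{ia}(\phi)|,\qquad \|\phi\|_a=|\phi_a|+y_a(\phi).$$

These functionals do not depend on $t_a$. The quantity $y_{ia}(\phi)$ differs from $(N_iB_i^\top\phi)_{m+a}$ by at most $\kappa\varepsilon|\phi_a|$, so

$$\sum_a y_a(\phi)^2\lesssim\varepsilon^2|\phi|^2. \tag{6}$$

With $\gamma_i=\gamma(\lambda_{ia})$, the part of $\phi^*L(t)\chi$ that depends on $t$ is

$$\lambda_{0a}\bar\phi_a\,t\,\chi_a+\sum_{i=1}^3\Big(\gamma_i\big[\bar\phi_a\mathbf i_i\,y_{ia}(\chi)+\overline{y_{ia}(\phi)}\,\mathbf i_i\chi_a\big]+\gamma_i^2(N_i)_{m+a,m+a}\,\bar\phi_a\mathbf i_i\chi_a\Big).$$

For small $\varepsilon_0$, it follows that

$$\begin{aligned}&\big|\phi^*(L(t)-L(t'))\chi-\lambda_{0a}\bar\phi_a(t-t')\chi_a\big|\\&\qquad\le|t-t'|\Big(\tfrac14|\phi_a||\chi_a|+\kappa|\phi_a|\,y_a(\chi)+\kappa\, y_a(\phi)|\chi_a|\Big).\end{aligned} \tag{7}$$

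Choose a reference value $t^0$ with $|t^0|\le\kappa$, and set

$$\Delta(t)=\psi(t)-\psi(t^0),\qquad h=g_a+\|\psi(t^0)\|_a .$$

Then

$$\rho(t):=(L(t)+\eta)\Delta(t)=f(t)-f(t^0)-(L(t)-L(t^0))\psi(t^0).$$

The vector $f(t)-f(t^0)$ is supported on the index $a$. Hence (7) gives $|\phi^*\rho(t)|\lesssim h\|\phi\|_a$ for every $\phi$. In particular,

$$\eta|\Delta(t)|^2=\operatorname{Re}\Delta(t)^*\rho(t)\lesssim h\|\Delta(t)\|_a .$$

Let $\Delta,\rho$ and $\Delta',\rho'$ denote the values at $t$ and $t'$. As $L(t')$ is skew-Hermitian,

$$\Delta'^*(L(t)-L(t'))\Delta=\Delta'^*\rho+\rho'^*\Delta-2\eta\,\Delta'^*\Delta .$$

Using $2|\Delta'||\Delta|\le|\Delta|^2+|\Delta'|^2$, we obtain

$$\big|\Delta'^*(L(t)-L(t'))\Delta\big|\lesssim h\big(\|\Delta\|_a+\|\Delta'\|_a\big). \tag{8}$$

Let $S$ be the set of $t$ for which $y_a(\Delta(t))\le|\Delta_a(t)|/(4\kappa)$. For $t,t'\in S$, inequalities (7) and (8) yield

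$$\tfrac14|t-t'|\,|\Delta_a||\Delta'_a|\lesssim h\big(|\Delta_a|+|\Delta'_a|\big).$$

Thus, for $x>0$, the set $\{t\in S:|\Delta_a(t)|>x\}$ has diameter $\lesssim h/x$. By (A1), its probability is $\lesssim(h/x)^3$. Therefore

$$\mathbb E_a\big[|\Delta_a|^2\mathbf 1_S\big]\lesssim\int_0^\infty x\min\{1,(h/x)^3\}\,dx\lesssim h^2. \tag{9}$$

This is the step that requires four matrices: with exponent one or two, the integral would diverge.

Outside $S$ we have $|\Delta_a(t)|\le4\kappa(y_a(\psi(t))+h)$. Together with (9), this gives

$$\mathbb E_a|\psi_a|^2\lesssim g_a^2+|\psi_a(t^0)|^2+y_a(\psi(t^0))^2+\mathbb E_a\,y_a(\psi)^2 .$$

By (A1), there is $c=c(\kappa)>0$ with $\mathbb P(|t_a-z|\ge c)\ge\frac12$. Averaging $t^0$ over the law of $t_a$ conditioned on this event, we get

$$\mathbb E_a|\psi_a|^2\lesssim g_a^2+\mathbb E_a\big[|t_a-z|^2|\psi_a|^2+y_a(\psi)^2\big]. \tag{10}$$

Moreover, (5) implies

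$$|(D-z)\psi|\le|(\Lambda_0(D-z)+\eta)\psi|=|f-V\psi|\lesssim|g|+\varepsilon|\psi| .$$

We now take full expectations in (10), sum over $a$, and use (6). The result is

$$\mathbb E|\psi|^2\lesssim|g|^2+\varepsilon^2\,\mathbb E|\psi|^2 .$$

The last term is finite and can be absorbed when $\varepsilon_0$ is small.

Finally, $|\psi|^2=f^*(\eta^2+L^*L)^{-1}f$ increases as $\eta\downarrow0$. Monotone convergence with $f=e_1,\dots,e_m$ shows that $L$ is almost surely invertible, and it then gives the bound for general $f$. A principal submatrix of $L$ has the same form as $L$, with principal submatrices of the $N_i$. We have proved the following.

**Lemma 1** *Assume (A1), (A2) and $\varepsilon\le\varepsilon_0$, and fix $|z|\le3\kappa$. Then $L(z)$ is almost surely invertible. If $f_b$ depends only on $t_b$ and $|f_b|\le g_b$ for deterministic $g_b$, then*

$$\mathbb E\,|L(z)^{-1}f|^2\lesssim\sum_b g_b^2 .$$

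*The same holds for every principal submatrix of $L(z)$.*

#### 3.1.2. A Null Vector for Each Source

Fix $a$ and $K\ge1$, and again freeze the other profiles. Let $L'(z)$ and $Y_0'$ be obtained by deleting row and column $a$, and let $G(z)=L'(z)^{-1}$. None of these depends on $t_a$. For most $z$, we shall find a value of $t_a$ that makes $L(z)$ singular. We then show that these values cover almost all of the probability of $t_a$.

Put $\omega=(Y_0)_{aa}$. The diagonal entry of the pencil can be written as

$$L_{aa}=\omega(s-z),\qquad s=\omega^{-1}\sum_{i=1}^3\mathbf i_i(Y_i)_{aa}.$$

The map $t_a\mapsto s$ is deterministic and is defined on all of $\mathbb R^3$. Its difference from the identity has Lipschitz constant $\lesssim\varepsilon$, and has size $\lesssim\varepsilon$ at the origin. It is therefore a bi-Lipschitz bijection, and we use $s$ as the variable. Its random value $s_a$ satisfies $|s_a|\le2\kappa$ and has density at most $8\kappa$.

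Let $\mathcal W$ consist of the eight real vectors $B_iN_ie_a$ and $B_iN_ie_{m+a}$, $0\le i\le3$, each with its $a$-th entry deleted. Their norms are $\lesssim\nu_a$. They satisfy the hypothesis of Lemma 1 for $L'$, with $|g|\lesssim\nu_a$. The off-diagonal part of column $a$ of $L$ is

$$c(s,z)=\sum_{w\in\mathcal W}w\,q_w(s,z).$$

On $\mathbb R^3\times\mathcal B$, where $\mathcal B=\{|z|\le3\kappa\}$, the imaginary quaternions $q_w$ have sizes and Lipschitz constants $\lesssim1$. Define

$$\beta(z)=\nu_a+\sum_{w\in\mathcal W}|G(z)w|,$$

with $\beta(z)=\infty$ if $L'(z)$ is singular. Lemma 1 gives, for each $z\in\mathcal B$,

$$\mathbb E\,\beta(z)^2\lesssim\nu_a^2,\qquad \mathbb E\,\|G(z)\|^2\lesssim m. \tag{11}$$

Let $u=G(z)c(s,z)$, extended by zero at the index $a$. Then $|u|\lesssim\beta(z)$, and all entries of $L(e_a-u)$ vanish except possibly the $a$-th. That entry vanishes exactly when

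$$s=z+\Sigma(s,z),\qquad \Sigma(s,z)=-\omega^{-1}c(s,z)^*G(z)c(s,z). \tag{12}$$

Since $G(z)$ is skew-Hermitian, $\Sigma$ takes values in $\mathbb R^3$. We have $|G(z)c(s',z')|\lesssim\beta(z)$ for all $(s',z')$, and

$$G(z)-G(z')=G(z)(z-z')Y_0'G(z').$$

These facts imply

$$\begin{aligned}|\Sigma(s,z)|&\lesssim\beta(z)^2,\\ |\Sigma(s,z)-\Sigma(s',z')|&\lesssim\big(\beta(z)^2+\beta(z')^2\big)\big(|s-s'|+|z-z'|\big).\end{aligned} \tag{13}$$

For a small constant $\beta_0=\beta_0(\kappa)$, consider the compact set

$$Z=\{z\in\mathcal B:\ \beta(z)\le\beta_0,\ \|G(z)\|\le K\}.$$

For $z\in Z$, the contraction principle gives a unique solution $s=\Phi(z)$ of (12). By (13), $|\Phi(z)-z|\lesssim\beta(z)^2$ and

$$|\Phi(z)-\Phi(z')-(z-z')|\lesssim\big(\beta(z)^2+\beta(z')^2\big)|z-z'| .$$

Hence $\Phi$ is injective and bi-Lipschitz on $Z$. Extend it to a Lipschitz map of $\mathbb R^3$. Since $\beta$ is continuous on $Z$, the Jacobian $J$ satisfies $|J(z)-1|\lesssim\beta(z)^2$ at every density point of $Z$ where the extension is differentiable. This includes almost every point of $Z$.

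Let $\zeta:\mathbb R^3\to[0,1]$ be 1-Lipschitz, equal to one for $|s|\le2\kappa$, and zero outside $\mathcal B$. The area formula yields

$$\begin{aligned}\operatorname{vol}\big(\{|s|\le2\kappa\}\setminus\Phi(Z)\big)&\le\int_{\mathcal B}\zeta(z)\,dz-\int_Z\zeta(\Phi(z))J(z)\,dz\\&\lesssim\operatorname{vol}(\mathcal B\setminus Z)+\int_Z\beta(z)^2dz .\end{aligned}$$

By (11), Fubini's theorem and Markov's inequality, the right-hand side has expectation $\lesssim\nu_a^2+m/K^2$.

Let $\mathcal A_a$ be the event $s_a\in\Phi(Z)$, and on this event put $z_a=\Phi^{-1}(s_a)$. The variable $s_a$ is independent of $(Z,\Phi)$ and has bounded density. Therefore $\mathbb P(\mathcal A_a^c)\lesssim\nu_a^2+m/K^2$. A second use of the area formula gives

$$\mathbb E\big[\beta(z_a)^2\mathbf 1_{\mathcal A_a}\big]\lesssim\mathbb E\int_Z\beta(z)^2J(z)\,dz\lesssim\nu_a^2 .$$

Choosing $\beta_0$ so small that $|u|\le\kappa^{-16}$ on $Z$, we arrive at a perturbation bound for each individual source.

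**Lemma 2** *Assume (A1), (A2) and $\varepsilon\le\varepsilon_0$. For every $a$ and $K\ge1$, there is an event $\mathcal A_a$ on which there exist $z_a\in\mathbb R^3$ and $u_a\in\mathbb H^m$ with*

$$L(z_a)(e_a-u_a)=0,\qquad |z_a|\le3\kappa,\qquad |u_a|\le\kappa^{-16},\qquad \|L'(z_a)^{-1}\|\le K.$$

*Moreover, $\mathbb P(\mathcal A_a^c)\lesssim\nu_a^2+m/K^2$ and $\mathbb E[|u_a|^2\mathbf 1_{\mathcal A_a}]\lesssim\nu_a^2$.*

#### 3.1.3. The Number of Nearly Real Null Vectors

Lemma 2 does not exclude further singular points of the pencil. The null vectors it provides are nearly real, however, and a deterministic argument limits the number of such vectors.

Suppose that $\|C_0\|\le2\kappa^2$. Let $\tau>0$ and $\ell=64\kappa^4m\tau$. Let $\mathcal S\subset\mathbb R^3$ consist of at most $2m$ points at mutual distances at least $\ell$. For each $z\in\mathcal S$, let

$$v_z=r_z+\sum_{\alpha=1}^3\mathbf i_\alpha p_{z\alpha},\qquad r_z,p_{z\alpha}\in\mathbb R^m,$$

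be a unit vector with

$$|M(z)v_z|\le2\kappa^2\tau,\qquad |r_z^\top C_0r_z|\ge\frac1{4\kappa^2}. \tag{14}$$

We call $\delta_z=1-|r_z|^2=\sum_\alpha|p_{z\alpha}|^2$ its *defect*.

For distinct $z,z'\in\mathcal S$, put $q=(z-z')/|z-z'|$. Since $(z-z')C_0=M(z')-M(z)$ and $M(z')$ is skew-Hermitian,

$$|v_{z'}^*\,qC_0v_z|\le\frac{4\kappa^2\tau}{\ell}=\frac1{16\kappa^2m}. \tag{15}$$

Conjugation by $q$ fixes real numbers and sends an imaginary quaternion $p$ to $2\langle p,q\rangle q-p$. Consequently,

$$\operatorname{Re}\big(\bar q\,v_{z'}^*qC_0v_z\big)=r_{z'}^\top C_0r_z-H_{z'z},$$

where

$$H_{z'z}=\sum_{\alpha,\beta=1}^3\Big(q_\beta^2\,p_{z'\alpha}^\top C_0p_{z\alpha}-2q_\alpha q_\beta\,p_{z'\alpha}^\top C_0p_{z\beta}\Big). \tag{16}$$

Set $H_{zz}=0$, and let $R$ and $P_\alpha$ have columns $r_z$ and $p_{z\alpha}$. By (15),

$$R^\top C_0R=\operatorname{diag}(r_z^\top C_0r_z)+H+F,\qquad \|F\|\le\frac1{8\kappa^2}.$$

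It follows from (14) that $|Hx|\ge|x|/(8\kappa^2)$ on the kernel of $R$. This kernel has dimension at least $|\mathcal S|-m$. Thus $H$ has at least $|\mathcal S|-m$ singular values of size $1/(8\kappa^2)$ or more.

On the other hand, (16) expresses $H$ as a sum of eighteen matrices covered by the weak-type inequality, and

$$\|P_\alpha^\top C_0P_\beta\|_1\le\|C_0\|\,\|P_\alpha\|_{\rm F}\|P_\beta\|_{\rm F}\le2\kappa^2\sum_z\delta_z .$$

By Weyl's inequalities, the number of singular values of the sum that are at least $x$ is bounded by the total number of singular values of its terms that are at least $x/18$. Taking $x=1/(8\kappa^2)$ proves the next lemma.

**Lemma 3** *Let $\|C_0\|\le2\kappa^2$. If $\mathcal S$ has at most $2m$ points, at mutual distances at least $64\kappa^4m\tau$, and the unit vectors $v_z$ satisfy (14), then*

$$|\mathcal S|-m\lesssim\sum_{z\in\mathcal S}\delta_z .$$

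### 3.2. The Approximate NoJD Algorithm

Lemmas 2 and 3 suggest scanning for singular points and retaining the $m$ null vectors that are closest to being real.

**Algorithm 1** *Quaternion NoJD Method*

*Step 1:* Given $\kappa$ and $\theta\in(0,1]$, set $\tau=\theta\kappa^{-30}m^{-3/2}$ and $\ell=64\kappa^4m\tau$. In the definite case, put $W=C_0^{-1/2}$, or return $I_m$ if $C_0$ is not positive definite. In the other case, put $W=I_m$. Replace each $C_i$ by $WC_iW$.

*Step 2:* For every $z\in\tau\mathbb Z^3$ with $|z|\le4\kappa$, compute a unit vector $v_z$ minimising $|M(z)v_z|$. Multiply it on the right by a unit quaternion that maximises the norm of its real part $r_z$. Keep $z$ if (14) holds.

*Step 3:* Choose greedily a maximal subset $\mathcal Z$ of the kept points with mutual distances at least $\ell$.

*Step 4:* Let $\mathcal S$ consist of the $m$ points of $\mathcal Z$ with smallest defects, or of all of $\mathcal Z$ if it has fewer points. Return the matrix $X$ with columns $Wr_z/|Wr_z|$, $z\in\mathcal S$, completed by arbitrary unit columns.

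The unit quaternion in Step 2 is a leading singular vector of the real linear map $q\mapsto\operatorname{Re}(v_zq)$. Since

$$\max_{|q|=1}|\operatorname{Re}(v_zq)|=\max_{x\in\mathbb R^m,\,|x|=1}|x^\top v_z|,$$

the vector $r_z$ spans a real line closest to $v_z$. For every real $x\ne0$, therefore,

$$\delta_z=d(v_z,r_z)^2\le d(v_z,x)^2,\qquad d(r_z,x)\le2\,d(v_z,x). \tag{17}$$

We now bound the loss. In the definite case, Step 1 replaces $A$ by $WA$, and $(WA)^\top(WA)=Y_0^{-1}$. Step 4 undoes this replacement. In both cases of (A3) we may thus assume that $W=I_m$, that $\|A\|,\|A^{-1}\|\le\kappa$, and that $\|C_0\|\le2\kappa^2$.

Apply Lemma 2 with $K=\sqrt{m/\theta}$, and call $a$ *good* if $\mathcal A_a$ occurs. Let $x_a^\star$ be the unit vector in the direction of $A^{-\top}e_a$. For good $a$, the vector $\tilde v=A^{-\top}(e_a-u_a)$ lies in the kernel of $M(z_a)$. By (3), $d(\tilde v,x_a^\star)\le\kappa^2|u_a|$.

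On the hyperplane $\{\phi:(A^\top\phi)_a=0\}$, the bound on $L'(z_a)^{-1}$ gives $|M(z_a)\phi|\ge|\phi|/(\kappa^2K)$. The second smallest singular value of $M(z_a)$ is therefore at least $1/(\kappa^2K)$. Suppose that a grid point $z$ satisfies the first condition in (14) and $|z-z_a|\le\ell+\tau$. Then $|M(z_a)v_z|\le2\kappa^2(\ell+2\tau)$, and so

$$d(v_z,x_a^\star)\le2\kappa^4K(\ell+2\tau)+\kappa^2|u_a|\le\kappa^{-14}\sqrt\theta+\kappa^2|u_a|\le2\kappa^{-14}. \tag{18}$$

Such a point also satisfies the second condition in (14). Indeed, $|x_a^{\star\top}C_0x_a^\star|\ge1/(2\kappa^2)$, while (17) and (18) give

$$|r_z^\top C_0r_z-x_a^{\star\top}C_0x_a^\star|\le2\kappa^2\|r_zr_z^\top-x_a^\star x_a^{\star\top}\|_1\le10\kappa^2d(v_z,x_a^\star)\le\frac1{4\kappa^2}.$$

The grid point nearest to $z_a$ is within distance $\tau$ of it. It therefore satisfies the first condition, and hence is kept. By maximality, some $z(a)\in\mathcal Z$ lies within $\ell+\tau$ of $z_a$, and (18) applies to it. For $a\ne b$, (3) gives $d(x_a^\star,x_b^\star)\ge\kappa^{-2}>4\kappa^{-14}$. Thus distinct good indices have distinct points $z(a)$.

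Let $\mathcal G$ be the set of these points, and put

$$k_0=m-|\mathcal G|,\qquad k_1=|\mathcal G\setminus\mathcal S|,\qquad \mathcal E=\sum_{a\text{ good}}d(v_{z(a)},x_a^\star)^2 .$$

By (17), the defects in $\mathcal G$ sum to at most $\mathcal E$. If $k_1>0$, then $|\mathcal S|=m$ and $|\mathcal S\setminus\mathcal G|=k_0+k_1$. No selected point has a larger defect than an unselected one. Pair $k_1$ points of $\mathcal S\setminus\mathcal G$ with the points of $\mathcal G\setminus\mathcal S$, and bound the remaining $k_0$ defects by one. This gives

$$\sum_{z\in\mathcal S\cup\mathcal G}\delta_z\le2\mathcal E+k_0 .$$

The set $\mathcal S\cup\mathcal G$ has $m+k_1\le2m$ points. Lemma 3 therefore shows that $k_1\lesssim\mathcal E+k_0$, which is also true when $k_1=0$.

Match each good $a$ with $z(a)\in\mathcal S$ to the column $r_{z(a)}$, and extend this matching to a permutation. By (3) and (17),

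$$m\,\mathcal L(X)\le k_0+k_1+4\kappa^4\mathcal E\lesssim k_0+\mathcal E .$$

Lemma 2 and (18) bound the expectation of the right-hand side by a constant times $\sum_a(\nu_a^2+\theta)$. This settles the case $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$, we simply have $\mathcal L(X)\le1\le\varepsilon^2/\varepsilon_0^2$. We have thus proved the main result.

**Theorem 1** *For every $\kappa\ge2$ there are $\varepsilon_0,K_0>0$ with the following property. For every $m$, every family (2) satisfying (A1)–(A3), and every $\theta\in(0,1]$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L(X)\le K_0\Big(\max_i\|N_i\|^2+\theta\Big),$$

*where the expectation is over the profiles only. If $\max_i\|N_i\|\le\varepsilon_0$, then*

$$\mathbb E\,\mathcal L(X)\le K_0\Big(\frac1m\sum_{i=0}^3\|N_i\|_{\rm F}^2+\theta\Big).$$

*The algorithm uses $O_\kappa(m^{9/2}\theta^{-3})$ singular value decompositions of matrices of order $O(m)$, and polynomially many further arithmetic operations.*

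The theorem applies directly to estimated covariances. Let $\Lambda_0=I_m$, let (A1) hold with all $\lambda_{ij}\in[1/\kappa,\kappa]$, and let $C_i$ be the sample second-moment matrix of the observations

$$A\Lambda_i^{1/2}\xi_{ik}+w_{ik},\qquad k=1,\dots,T.$$

Assume only that the whole array $(\xi_{ik},w_{ik})$ is independent of the profiles. Let $\gamma$ be the square root on $[1/\kappa,\kappa]$, extended by constants. Let $S_i$ be the sample second-moment matrix of the stacked vectors $(A^{-1}w_{ik},\xi_{ik})$. Then (2) holds with $N_i=S_i-\operatorname{diag}(0,I_m)$, and conditioning gives

$$\mathbb E\,\mathcal L(X)\le K_0\Big(\mathbb E\max_i\|S_i-\operatorname{diag}(0,I_m)\|^2+\theta\Big).$$

The sources may be correlated with one another, over time, and with the sensor noise $w_{ik}$. As a special case, suppose that there is no sensor noise and that the $\xi_{ik}$ are independent isotropic random vectors of bounded sub-Gaussian norm. For $T\ge m$ the bound is then $O(m/T+\theta)$, by the standard covariance estimate [13]. For random profiles, the linear sample size found in [4] thus requires neither Gaussian nor independent sources.

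## 4. LIMITS OF THE RESULT

We test the sharpness of Theorem 1 in model (1). Fix $n\ge3$ and $0<\varepsilon\le1$. Let $A$ be orthogonal, let $\Lambda_0=I_m$ and $E_0=0$, and let the profiles be independent and uniform on $[1,2]^{n-1}$. Consider any estimator, and normalise its columns $x_l$ to unit length. Our argument is an integration by parts in the style of Mermin and Wagner [10].

Draw $A$ from Haar measure. Let $E_1,\dots,E_{n-1}$ be independent matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $\sigma^2/m$, where $\sigma=\varepsilon/3$. Condition on the profiles. Let $\partial_b$ denote differentiation along the rotation of columns $a$ and $b$ of $A$, with the data held fixed. The Fisher information of this rotation is

$$I_{ab}=m|t_a-t_b|^2/\sigma^2 .$$

Put $\xi_{la}=(A^\top x_l)_a$, and define

$$Z_a=\sum_l\xi_{la}^4,\qquad D_a=\sum_l\xi_{la}^2(1-\xi_{la}^2),\qquad p_a=\log(1+Z_a),\qquad \chi_a=\sum_{b\ne a}\frac1{1+I_{ab}} .$$

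Then $\partial_bZ_a=4\sum_l\xi_{la}^3\xi_{lb}$ and $\partial_b^2Z_a=12\sum_l\xi_{la}^2\xi_{lb}^2-4Z_a$. The triangle and Cauchy–Schwarz inequalities give

$$\sum_{b\ne a}(\partial_bp_a)^2\le\frac{16Z_aD_a}{(1+Z_a)^2}\le4D_a .$$

Integration by parts against Haar measure gives $\mathbb E\,\partial_b^2p_a\ge-(I_{ab}\,\mathbb E(\partial_bp_a)^2)^{1/2}$. Also, $\partial_b^2p_a\le\partial_b^2Z_a/(1+Z_a)$. Combine these inequalities, multiply by $(1+I_{ab})^{-1}$, and sum over $b\ne a$. With $\mu_a=\mathbb E[Z_a/(1+Z_a)]\le1$, we find

$$4\chi_a\mu_a\le12\,\mathbb ED_a+2(\chi_a\,\mathbb ED_a)^{1/2},\qquad\text{hence}\qquad \mathbb ED_a\ge\chi_a\mu_a^2/6 .$$

Let $\iota_a$ be the squared sine error of source $a$ under an optimal permutation, and let $r_a=\mathbb E\,\iota_a$. Since $Z_a\ge(1-\iota_a)^2$, we have $\mu_a\ge(1-r_a)^2/2$. Moreover, $\sum_aD_a=\sum_l(1-\sum_a\xi_{la}^4)\le2\sum_a\iota_a$. It follows that

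$$\sum_a\chi_a(1-r_a)^4\le48\sum_ar_a . \tag{19}$$

For $m\ge2$, boundedness of the profiles gives $\chi_a\ge c(n)\varepsilon^2$. By (19) and Jensen's inequality, the expected loss is at least $c'(n)\varepsilon^2$.

Now let $n=3$. Given $t_a$, the quantity $\chi_a$ is a sum of independent variables in $[0,1]$. Its mean is at least a constant times

$$m\int_0^{1/2}\frac{x\,dx}{1+mx^2/\sigma^2}=\frac{\sigma^2}{2}\log\Big(1+\frac m{4\sigma^2}\Big),$$

and its variance is at most its mean. Thus $\chi_a\to\infty$ in probability. For every $x>0$, (19) gives

$$\sum_a(1-r_a)^4\le48m/x+\#\{a:\chi_a<x\},$$

so the expected loss tends to one.

In both cases, $\mathbb P(\max_i\|E_i\|>\varepsilon)\to0$. The same lower bounds therefore hold, up to $o(1)$, for some deterministic orthogonal $A$ and deterministic errors of norm at most $\varepsilon$.

Finally, suppose that the errors may depend on the profiles. Divide $[1,2]^{n-1}$ into finitely many cells of diameter at most $\varepsilon$, and let the errors move each profile to the centre of its cell. The data are then unchanged when the columns of $A$ belonging to one cell are rotated among themselves. Take $A$ Haar distributed, and apply an independent Haar rotation within each cell. A column in a cell with $k$ sources is then uniform on the unit sphere of a $k$-dimensional space, with the data fixed. Its largest squared correlation with the $m$ output columns has expectation $O(k^{-1}\log m)$. The sum over all sources is $O_{n,\varepsilon}(\log m)$, so the expected loss again tends to one. We summarise these conclusions.

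**Theorem 2** *In the setting of this section, let $R_m$ be the infimum over estimators of the largest expected loss over orthogonal $A$ and deterministic errors with $\|E_i\|\le\varepsilon$.*

*(i) For every fixed $n\ge3$, $\liminf_{m\to\infty}R_m\ge c'(n)\varepsilon^2$, with $c'(n)>0$.*

*(ii) For $n=3$, $R_m\to1$ as $m\to\infty$.*

*(iii) If the errors may instead be arbitrary functions of the profiles with $\|E_i\|\le\varepsilon$, then $R_m\to1$ for every fixed $n\ge3$.*

Part (ii) is the additive-noise counterpart of the planar lower bound in [4]. Together with Theorem 1, it shows that four is the least number of matrices for which this model admits dimension-free recovery under arbitrary fixed errors.

Algorithm 1 establishes polynomial complexity and is not meant to compete in speed with Jacobi sweeps. We have not shown that the minimisers of the off-norm or log-likelihood functions, or the iterates of the methods in [12], obey the bound of Theorem 1.
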